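\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Limit Laws for $U$- and $V$-statistics of a Stationary Absolutely Regular Sequence Without Assumptions on the Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(X_t)$ be a stationary sequence whose absolute regularity coefficients decrease faster than every power, and let $U_n$ be a $U$-statistic of order $r$ with an arbitrary bounded measurable kernel. We prove that either $U_n$ equals a nonrandom polynomial in $n$ with overwhelming probability, or its variance is asymptotic to $vn^d$ with an integer $d\in[0,2r-1]$ and the standardized statistic converges in distribution with all moments. The limit is a finite sum of multiple Wiener integrals whose integrands depend on two independent variables coming from the ends of the sample. Every value of $d$ occurs, even with a normal limit, and the condition on the mixing rate cannot be weakened. The limit theorem also holds for $V$-statistics. The proof removes coboundaries by conditioning on the events that belong to both the past and the future.
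\end{abstract}

\section*{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of real random variables with marginal law $\mu$. The {\it $U$-statistic} and the {\it $V$-statistic} of order $r$ with kernel $f$ are
\[
U_n=\sum_{1\le j_1<\ldots<j_r\le n}f(X_{j_1},\ldots,X_{j_r}),\qquad
V_n=\sum_{j_1,\ldots,j_r=1}^n f(X_{j_1},\ldots,X_{j_r}).
\]
We write $\D$ for the variance and put $U_n^*=(U_n-\E U_n)/\sqrt{\D U_n}$, and likewise for $V_n$.

For independent observations and a symmetric square integrable kernel, the behaviour of $U_n^*$ is completely known. Let
\[
f_k(x_1,\ldots,x_k)=\int f\,d\bigl((\delta_{x_1}-\mu)\otimes\cdots\otimes(\delta_{x_k}-\mu)\otimes\mu^{r-k}\bigr)
\]
be the Hoeffding projections. The {\it rank} $c$ of the kernel is the least $k\ge1$ for which $f_k$ does not vanish $\mu^k$-a.e. The variance has exact order $n^{2r-c}$, and $U_n^*$ converges to a multiple Wiener integral of order $c$; see \cite{Hoeff,RV,DM}, and \cite[Chapter~11]{GHS} for asymmetric kernels. In particular, the limit is normal only when the variance has order $n^{2r-1}$.

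For dependent observations and merely measurable kernels, the usual assumption is {\it absolute regularity}. Its coefficient $\beta(t)$ is the total variation distance between the joint law of $(X_s)_{s\le0}$ and $(X_s)_{s\ge t}$ and the product of their laws. K.~Yoshihara \cite{Yosh} proved the central limit theorem in this setting. V.~Mikhailov and N.~Mezhennaya \cite{MM} gave conditions that involve the true variance and no projections. Call a numerical sequence {\it rapid} if it is $O(t^{-a})$ for every $a$. Their result allows triangular arrays; for a fixed sequence and kernel it reads as follows.

\begin{theorem}[a case of Theorem 4 of \cite{MM}]\label{thMM}
Let $\beta(t)$ be rapid and $f$ bounded. If $\D U_n\ge Cn^{2(r-1)+\varkappa}$ for some $C,\varkappa>0$, then $U_n^*$ converges to the standard normal law, in distribution and with all moments.
\end{theorem}

We ask what remains of this theorem when the assumption on the variance is deleted. {\it Does $U_n^*$ always have a limit law, and do its moments always converge?}

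The rank no longer answers this question. Let $a_t$ be independent random signs, let $\xi_t$ be independent uniform variables on $(0,1)$, independent of the signs, and put $b_t=\xi_t-\xi_{t-1}$. Then $\sum_{i\ne j\le n}a_ib_j$ is a $U$-statistic of order $2$ and rank $2$ of the $1$-dependent sequence $(a_t,b_t)$. It equals $\sum_i a_i(\xi_n-\xi_0-b_i)$. Its variance therefore has order $n$ rather than $n^2$, and its limit is a mixture of normal laws which remembers both ends of the sample.

Limit theorems for degenerate kernels of dependent sequences are due to G.~Eagleson \cite{Eag}, I.~Borisov and N.~Volodko \cite{BV}, A.~Leucht \cite{Leu}, and M.~Denker and M.~Gordin \cite{DG}, among others. For recent functional theorems under absolute regularity see D.~Giraudo \cite{Gir}. In these results the normalization is fixed in advance, and the limit may be a constant, as it is in the example above. For $r=1$ such a collapse is explained by the coboundary theorem of V.~Leonov \cite{Leo}. For $m$-dependent sequences, S.~Janson \cite{Jan} characterized the kernels whose normal limit collapses, and E.~Beutner and H.~Z\"ahle \cite{BZ} observed that two Hoeffding terms can contribute to one limit. We know of no result that follows the collapse to its end for an arbitrary kernel of arbitrary order, even for $m$-dependent sequences. We do this under the mixing condition of Theorem~\ref{thMM}, and show that this condition is optimal.

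\section{Limit Theorems}

The kernel $f$ is measurable and need not be symmetric. We assume throughout that
\[
|f(x_1,\ldots,x_r)|\le M(x_1)\cdots M(x_r),\qquad \E M(X_0)^q<\infty\quad\text{for all }q.
\]
This covers all bounded kernels. As no continuity is assumed, the observations may take values in any standard Borel space.

Let $H$ be a separable Hilbert space and $\Delta_k=\{0\le t_1\le\ldots\le t_k\le1\}$. For $\psi\in L^2(\Delta_k;H^{\otimes k})$, let $J_k(\psi)$ be the iterated It\^o integral of $\psi$ with respect to a cylindrical Wiener process on $H$; $J_0$ is the identity on constants. The maps $J_k$ are isometries with mutually orthogonal ranges.

\begin{theorem}\label{th1}
Let $\beta(t)$ be rapid. Then every moment of $U_n$ differs from a polynomial in $n$ by a rapid sequence, and exactly one of the following holds.

{\rm(a)} There is a polynomial $Q$ such that $\PP\{U_n\ne Q(n)\}$ and $\D U_n$ are rapid.

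{\rm(b)} There are $v>0$ and an integer $d\in[0,2r-1]$ such that $\D U_n=vn^d(1+O(1/n))$, and $U_n^*$ converges, in distribution and with all moments, to
\begin{equation}\label{limit}
Z=\sum_{\substack{0\le k\le\min(d,\,2r-d)\\ k\equiv d\ (\mathrm{mod}\ 2)}}J_k\bigl(\psi_k(\eta,\eta')\bigr).
\end{equation}
Here $\eta,\eta'$ are identically distributed, independent of each other and of the Wiener process, and $\psi_k(\eta,\eta')$ is a polynomial on $\Delta_k$ of degree at most $(d-k)/2$ with coefficients in $H^{\otimes k}$.
\end{theorem}

We call $d$ the {\it exponent} of the statistic. The variance assumption of Theorem~\ref{thMM} thus forces $d=2r-1$. For $d=1$ the limit is always a scale mixture of normal laws.

\begin{theorem}\label{th2}
In case {\rm(b)} the limit is normal if and only if $\psi_k(\eta,\eta')=0$ a.s.\ for all $k\ge2$ and one of the following holds: $d$ is odd and $\|\psi_1(\eta,\eta')\|$ is nonrandom, or $d$ is even and $\psi_0(\eta,\eta')$ is normal. For $d=2r-1$ the limit is always normal.
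\end{theorem}

\begin{theorem}\label{thV}
Theorems~$\ref{th1}$ and~$\ref{th2}$ remain true with $V_n$ in place of $U_n$.
\end{theorem}

The next theorem shows that departures from the exponent of the independent case have only two sources: singular joint laws and coboundaries.

\begin{theorem}\label{th3}
Let $\beta(t)$ be rapid. Suppose that the law of $(X_1,\ldots,X_k)$ is absolutely continuous with respect to $\mu^k$ for every $k$, and that $\sum_{t\in\mathbb Z}\operatorname{cov}(u(X_0),u(X_t))>0$ for every bounded $u$ that is not $\mu$-a.e.\ constant. Then a $U$-statistic with a bounded symmetric kernel of rank $c$ has exponent $2r-c$, and the $\psi_k$ can be taken nonrandom.
\end{theorem}

In general all exponents occur. None of them excludes normality, and only the largest guarantees it.

\begin{theorem}\label{th4}
There is a stationary sequence with exponentially decreasing $\beta(t)$ that has the following property. For all $r\ge1$ and $0\le d\le2r-1$, some $U$-statistic of order $r$ with a bounded symmetric kernel has exponent $d$ and a normal limit. If $d\le 2r-2$, another one has exponent $d$ and a nonnormal limit.
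\end{theorem}

Finally, no slower mixing rate suffices for Theorem~\ref{th1}.

\begin{theorem}\label{th5}
Let $w(t)>0$ be nonincreasing and not rapid. There are a stationary sequence with $\beta(t)\le w(t)$ for all $t\ge1$ and a bounded symmetric kernel such that, along a subsequence, $\D U_n\to\infty$ and $U_n^*\to0$ in probability.
\end{theorem}

\section{On the Method of Proof}

We rewrite $U_n$ as a sum of terms between which no further cancellation is possible. To do so we must enlarge both the observed sequence and the class of statistics.

We work on $\Omega=\mathbb R^{\mathbb Z}$ with the law $\PP$ of $(X_t)$ and the shift $\tau$, which is ergodic. A sequence $Y_t=Y_0\circ\tau^t$ with values in a standard Borel space is {\it admissible} if its absolute regularity coefficients are rapid. An {\it extension} of $Y$ is an admissible sequence $\tilde Y$ such that $Y_0$ is a function of $\tilde Y_0$. From now on $\mu$ and $\beta$ refer to the admissible sequence under consideration, and $\beta(0)=1$.

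An {\it envelope} is a finite measurable function $M\ge1$ such that $M(Y_0)$ has all moments. A measurable function of several variables is {\it tame} if its modulus is everywhere at most $\prod_iM(y_i)$ for some envelope. Put $N=n+1$. A {\it term} is a sequence
\begin{equation}\label{term}
A_n(p,h)=\sum_{0=j_0<j_1<\ldots<j_k<j_{k+1}=N}p(j_1,\ldots,j_k,N)\,h(Y_{j_0},\ldots,Y_{j_{k+1}}),
\end{equation}
where $p$ is a polynomial and $h$ is tame. Its {\it order} is $k\ge0$, its {\it size} is $k+\deg p$, and its {\it weight} is $k+2\deg p$. We call $y_1,\ldots,y_k$ the {\it inner} variables and $\ell_i=j_{i+1}-j_i$, $0\le i\le k$, the {\it gaps}. The kernel and the term are {\it canonical} if the $\mu$-integral of $h$ in each inner variable vanishes for all values of the other variables.

A random sequence is {\it negligible} if its $L^q$-norm grows at most polynomially for each $q$ and the probability that it is nonzero is rapid. By H\"older's inequality all its $L^q$-norms are then rapid.

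For probability measures $P,P'$, let $\|P-P'\|$ be the mass of $|P-P'|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\int|F|\,d|P-P'|\le\Bigl(\int F^2\,d(P+P')\Bigr)^{1/2}\|P-P'\|^{1/2}.
\end{equation}
To {\it cut} a gap is to replace the observations to its right by an independent copy of them. By \eqref{CS}, cutting a gap of length $\ell$ changes the expectation of a tame function by $O(\beta(\ell)^{1/2})$. This holds uniformly in the other gaps, whether or not they have been cut. It is a form of Yoshihara's lemma \cite[Lemma~1]{Yosh}.

Let $\mu_\ell$ be the law of $(Y_0,Y_\ell)$, and put
\[
\Gamma=\sum_{\ell\ge1}(\mu_\ell-\mu^2),\qquad \Lambda=\sum_{\ell\in\mathbb Z}(\mu_\ell-\mu^2).
\]
By \eqref{CS} these series converge in total variation, even with a weight $M(y)M(y')$. For tame kernels of the same order $k$ define
\begin{multline*}
\langle h,h'\rangle=\int h(y_0,y_1,\ldots,y_k,y_{k+1})\,h'(y_0,y_1',\ldots,y_k',y_{k+1})\\
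\times\mu(dy_0)\,\mu(dy_{k+1})\prod_{i=1}^k\Lambda(dy_i,dy_i').
\end{multline*}
We shall see in \eqref{iso} that $\langle h,h\rangle\ge0$. A term over $Y$ is also a term over any extension. This passage preserves both canonicity and the value of $\langle h,h\rangle$.

\begin{theorem}[normal form]\label{thNF}
Every finite sum of terms of size at most $r$ is a.s.\ equal to a negligible sequence plus a finite, possibly empty, sum of canonical terms $A_n(p,h)$ over one extension. These terms have size at most $r$, their polynomials are monic monomials, the pairs $(k,p)$ are distinct, and $\langle h,h\rangle>0$ for each of them.
\end{theorem}

The task is to remove a term with $\langle h,h\rangle=0$. The natural tool is Gordin's decomposition into a martingale difference and a coboundary \cite{Gor}, which is used in several variables in \cite{DG}. However, its transfer function depends on the whole past, and after adjoining it to $Y_t$ we have no bound on the mixing rate. We therefore condition it on the intersection of the past and the future. This leaves the mixing coefficients unchanged and still detects every coboundary. What is left is a kernel that vanishes almost everywhere for the product measure. It is carried by clusters of nearby indices, and we merge these clusters into single observations.

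\begin{remark}
The approximation by products in Lemma~\ref{l3} follows E.~Dynkin and A.~Mandelbaum \cite{DM}. The measure $\Gamma$ plays the role of the drift in the iterated invariance principle of D.~Kelly and I.~Melbourne \cite{KM}. Theorem~\ref{thNF} was suggested by the reduction of a finite-dimensional cocycle to its algebraic hull \cite{Zim}, although that theory is not used.
\end{remark}

\section{Proofs of Theorems~\ref{th1}, \ref{th2}, \ref{th3} and~\ref{thNF}}

\begin{lemma}\label{l1}
{\rm(i)} Every term is a finite sum of canonical terms of no greater order and size.

{\rm(ii)} Every moment of a finite sum of terms differs from a polynomial in $n$ by a rapid sequence.
\end{lemma}

\begin{proof}
(i) In each inner variable, split $h$ into its $\mu$-integral and the centered remainder. If a kernel does not depend on $y_i$, sum $p$ over $j_{i-1}<j_i<j_{i+1}$. The result is a polynomial of degree at most $\deg p+1$ in the other indices, and the formula remains valid when the range is empty.

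(ii) Interlacing the two sets of indices shows that a product of two terms is a sum of terms. So it suffices to consider the expectation of \eqref{term}. Let $e(\ell_0,\ldots,\ell_k)$ be the expectation of $h$ as a function of the gaps, where $\ell_i=\infty$ means that the gap is cut. Let $\varepsilon_i$ be the operator that replaces $\ell_i$ by $\infty$. Then
\[
e=\sum_{I\subset\{0,\ldots,k\}}e_I,\qquad e_I=\prod_{i\in I}(1-\varepsilon_i)\prod_{i\notin I}\varepsilon_i\,e.
\]
The function $e_I$ depends only on $(\ell_i)_{i\in I}$. Cutting the largest of these gaps shows that it is rapid in $s=\sum_{i\in I}\ell_i$.

If $I$ contains all the gaps, then $s=N$ and the contribution is rapid. Otherwise, for $s<N$, the sum of $p$ over the remaining gaps is a polynomial in $N$ and $(\ell_i)_{i\in I}$. Multiplying it by $e_I$ and summing over all $(\ell_i)_{i\in I}$ gives a polynomial in $N$. The superfluous summands, those with $s\ge N$, have a rapid sum.
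\end{proof}

Let $\mathcal F^-$ and $\mathcal F^+$ be the completed $\sigma$-algebras generated by $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge1}$. Since $L^2(\PP)$ is separable, $\mathcal F^-\cap\mathcal F^+$ is generated, up to null sets, by one real random variable $G_0$. Put $G_t=G_0\circ\tau^t$. Using regular conditional distributions, define random signed measures
\begin{gather*}
\rho_0=\sum_{t\ge1}\bigl(\PP\{Y_t\in\cdot\,|\,\mathcal F^-\}-\mu\bigr),\qquad
\gamma_0=\sum_{t\ge1}\bigl(\PP\{Y_t\in\cdot\,|\,G_0\}-\mu\bigr),\\
\Theta_t=\delta_{Y_t}-\mu+\rho_t-\rho_{t-1},\qquad
\Pi_t=\delta_{Y_t}-\mu+\gamma_t-\gamma_{t-1},
\end{gather*}
where $\rho_t=\rho_0\circ\tau^t$ and $\gamma_t=\gamma_0\circ\tau^t$. Thus $\gamma_t$ is a function of $G_t$. We write $\nu u$ for $\int u\,d\nu$.

\begin{lemma}\label{l2}
Let $M$ be an envelope and $|u|\le CM$.

{\rm(i)} The sequence $(G_{t-1},Y_t,G_t)$ is an extension of $Y$.

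{\rm(ii)} The variables $|\rho_0|M$ and $|\gamma_0|M$ have all moments, and $\E\rho_0u=\E\gamma_0u=0$.

{\rm(iii)} The $\Theta_tu$ are martingale differences, and $\E(\Theta_0\otimes\Theta_0)=\Lambda$.

{\rm(iv)} If $\Theta_0u=0$ a.s., then $\Pi_0u=0$ a.s.
\end{lemma}

\begin{proof}
(i) The triple is a.s.\ a function of $(Y_s)_{s\le t}$, and also a function of $(Y_s)_{s\ge t}$. Hence the mixing coefficients do not change.

(ii) Let $P_t$ be either conditional law of $Y_t$. Then $\E\|P_t-\mu\|\le2\beta(t)$. By \eqref{CS} and the Cauchy--Schwarz inequality, the $L^q$-norm of $|P_t-\mu|M$ is $O(\beta(t)^{1/(2q)})$, which is summable. Each summand, applied to $u$, has mean zero.

(iii) The first assertion follows from
\[
\rho_{-1}u=\E\bigl(u(Y_0)-\mu u+\rho_0u\,\big|\,Y_s,\ s\le-1\bigr).
\]
Consequently, for bounded $u,u'$, both $\E(\Theta_0u\,\Theta_0u')$ and $\Lambda(u\otimes u')$ equal the limit of $n^{-1}\operatorname{cov}\bigl(\sum_1^nu(Y_t),\sum_1^nu'(Y_t)\bigr)$. So the two finite signed measures agree on rectangles, and hence coincide.

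(iv) The assumption gives $\rho_0u=\sum_{s=1}^t(u(Y_s)-\mu u)+\rho_tu$ for every $t\ge1$. Average over $t\le n$ and let $n\to\infty$. By the ergodic theorem the averages of $\rho_tu$ tend to zero, so $\rho_0u$ is $\mathcal F^+$-measurable. It is also $\mathcal F^-$-measurable. Therefore $\rho_0u=\E(\rho_0u\,|\,G_0)=\gamma_0u$, and $\Pi_0u=\Theta_0u=0$ a.s.
\end{proof}

When $M$ is given, we set $\rho_0$ and $\gamma_0$ equal to zero on the null sets where their series fail to converge in $M$-weighted variation. Take $H=L^2(\PP)$, and for a tame $h$ put
\[
\hat h(y_0,y_{k+1})(\omega_1,\ldots,\omega_k)=\int h(y_0,\ldots,y_{k+1})\prod_{i=1}^k\Theta_0(\omega_i,dy_i).
\]
Let $\lambda$ be the marginal of the symmetric measure $|\Lambda|$. Lemma~\ref{l2}(ii),(iii), Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{iso}
\langle h,h'\rangle=\int\hat h\,\hat h'\,d(\mu^2\otimes\PP^k),\qquad
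\langle h,h\rangle\le\int h^2\,d(\mu\otimes\lambda^k\otimes\mu).
\end{equation}

For a canonical $h$ and a continuous function $\varphi$ on $\Delta_k$, put
\[
B_n(\varphi,h)=N^{-k/2}\sum_{0<j_1<\ldots<j_k<N}\varphi(j/N)\,h(Y_0,Y_{j_1},\ldots,Y_{j_k},Y_N).
\]
Let $\pi$ be a family, possibly empty, of disjoint pairs $\{i,i+1\}\subset\{1,\ldots,k\}$. Let $h_\pi$ be the kernel obtained by integrating each of these pairs of variables against $\Gamma$. To define $\varphi_\pi$, extend $\varphi$ by zero outside $\Delta_k$, give the two arguments in each pair a common value, and integrate over these common values. If $\varphi$ is a polynomial, then $\varphi_\pi$ is a polynomial on $\Delta_{k-2|\pi|}$ of degree at most $\deg\varphi+|\pi|$. With $\eta,\eta'$ of law $\mu$, put
\[
Z(\varphi,h)=\sum_\pi J_{k-2|\pi|}\bigl(\varphi_\pi\,\widehat{h_\pi}(\eta,\eta')\bigr).
\]

\begin{lemma}\label{l3}
Every finite linear combination of variables $B_n(\varphi,h)$ converges, in distribution and with all moments, to the same combination of the $Z(\varphi,h)$.
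\end{lemma}

\begin{proof}
{\it Moment bounds.} Expand the expectation of a product of several $B_n$, with $K$ inner indices in all. For each inner index take the distance to the nearest of the other inner indices and the points $0,N$. Let $\ell$ be the largest of these $K$ distances. Cut the gaps on both sides of an index that attains it. Since the kernels are canonical, the expectation of the summand is $O(\beta(\ell)^{1/2})$.

Join points at distance at most $\ell$. Every component that contains neither $0$ nor $N$ has at least two indices. So there are $O((\ell+1)^KN^{K/2})$ configurations with a given $\ell$. It follows that all moments of $B_n$ are bounded. It also follows that the contribution of $\ell>L$ tends to zero as $L\to\infty$, uniformly in $n$.

{\it Covariances.} Take two factors $B_n(\varphi,h)$ and $B_n(\varphi',h')$, of orders $k$ and $k'$, and fix $L$. Apart from $o(N^{K/2})$ exceptions, a configuration with $\ell\le L$ consists of $K/2$ pairs of diameter at most $L$, at distance at least $\sqrt N$ from one another and from $0,N$. With an error $o(1)$ we may cut all the long gaps.

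A pair within one factor consists of consecutive indices. Let $\pi,\pi'$ be the families of such pairs in the two factors. The remaining indices of the first factor are paired with those of the second in increasing order, so $k-2|\pi|=k'-2|\pi'|$. Summation over the positions of the pairs gives a Riemann sum for $\int\varphi_\pi\varphi'_{\pi'}$. Summation over the distances within the pairs gives the measure $\sum_{s=1}^L\mu_s$ for a pair within one factor, and $\sum_{|s|\le L}\mu_s$ for a mixed pair. By canonicity, $\mu_s$ may be replaced by $\mu_s-\mu^2$. Letting $L\to\infty$ and using \eqref{iso}, we get
\begin{equation}\label{cov}
\begin{split}
\lim_{n\to\infty}\E B_n(\varphi,h)B_n(\varphi',h')
&=\sum_{k-2|\pi|=k'-2|\pi'|}\langle h_\pi,h'_{\pi'}\rangle\int\varphi_\pi\varphi'_{\pi'}\\
&=\E Z(\varphi,h)Z(\varphi',h').
\end{split}
\end{equation}

{\it Convergence in distribution.} Call $(\varphi,h)$ elementary if
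\[
\varphi=\prod_{i=1}^k\varphi_i(t_i),\qquad h=\prod_{i=0}^{k+1}u_i(y_i),
\]
where the $\varphi_i$ are smooth and supported in disjoint, increasingly ordered, closed subintervals of $(0,1)$, the $u_i$ are bounded, and $\mu u_i=0$ for $1\le i\le k$. Then $\varphi_\pi=0$ for $\pi\ne\varnothing$, and
\begin{align*}
B_n(\varphi,h)&=u_0(Y_0)\,u_{k+1}(Y_N)\prod_{i=1}^k N^{-1/2}\sum_j\varphi_i(j/N)\,u_i(Y_j),\\
Z(\varphi,h)&=u_0(\eta)\,u_{k+1}(\eta')\prod_{i=1}^kJ_1(\varphi_i\,\Theta_0u_i).
\end{align*}
Summation by parts replaces $u_i(Y_j)$ by $\Theta_ju_i$ in the normalized sums, with an error $O(N^{-1/2})$ in $L^2$. By the martingale central limit theorem and the ergodic theorem, any finite family of these sums converges jointly to the corresponding integrals $J_1$. By mixing, this family, $Y_0$ and $Y_N$ are asymptotically independent. So convergence in distribution holds for combinations of elementary pairs.

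The elementary $\varphi$ span a dense subspace of $L^2(\Delta_k)$. Products of bounded functions span a dense subspace of $L^2(\mu\otimes\lambda^k\otimes\mu)$. Centering their inner factors does not change $\hat h$, because $\Theta_0$ annihilates constants. By \eqref{iso}, every summand of every $Z(\varphi,h)$ is therefore an $L^2$-limit of combinations of elementary ones.

Now let $S_n$ be any combination of the $B_n$, and $S$ its proposed limit. Given $\epsilon>0$, choose an elementary combination $S_n'$ with limit $S'$ such that $\|S-S'\|_2<\epsilon$. By \eqref{cov}, $\lim\|S_n-S_n'\|_2<\epsilon$. Hence $S_n\to S$ in distribution. The moment bounds give convergence of the moments.
\end{proof}

The main step is the following. In its statement and proof, {\it lower terms} means a negligible sequence plus a finite sum of terms over an extension, each of order less than $k$ and of size at most $k+\deg p$.

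\begin{lemma}\label{l4}
Let $h$ be canonical of order $k$ with $\langle h,h\rangle=0$. Then, up to lower terms, $A_n(p,h)$ is a.s.\ a finite sum of canonical terms of order $k$ over an extension, whose polynomials have degree less than $\deg p$.
\end{lemma}

Its proof rests on three further lemmas.

\begin{lemma}\label{l5}
Let $C_s\in\sigma(Y_{-s},\ldots,Y_s)$, $s\ge1$, be events with rapid probabilities. Let $R_0$ be the largest $s$ for which $C_s$ occurs, or $0$ if there is none, and put $R_t=R_0\circ\tau^t$. Then the words $\tilde Y_t=(Y_{t-R_t},\ldots,Y_{t+R_t})$ form an extension of $Y$. For every envelope $M$, the variables $R_0$ and $\max_{|s|\le R_0}M(Y_s)$ have all moments.
\end{lemma}

\begin{proof}
The tail of $R_0$ is rapid. The $q$-th power of the maximum is at most $\sum_sM(Y_s)^q\one\{R_0\ge|s|\}$, which is integrable by the Cauchy--Schwarz inequality.

The sequence $e(m)=\sum_{s\ge m}\PP\{R_0>s\}$ is rapid. For $t\le0$, use only the values $s\le m-t$ in the definition of $R_t$. This turns $(\tilde Y_t)_{t\le0}$ into a function of $(Y_t)_{t\le m}$, and changes it with probability at most $e(m)$. In the same way, $(\tilde Y_t)_{t\ge3m}$ agrees with a function of $(Y_t)_{t\ge2m}$ outside an event of probability at most $e(m)$. Hence $\tilde\beta(3m)\le\beta(m)+4e(m)$.
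\end{proof}

A {\it gap kernel} of order $k$ is a measurable function $h(\ell;y)$ of $\ell\in\{1,2,\ldots,\infty\}^{k+1}$ and $y=(y_0,\ldots,y_{k+1})$ such that, for some envelope $M$,
\[
|h|\le\prod_iM(y_i),\qquad h=\varepsilon_ih\quad\text{whenever }\ell_i>M(y_i)+M(y_{i+1}).
\]
As before, $\varepsilon_i$ replaces $\ell_i$ by $\infty$. Formula \eqref{term}, with $\ell_i=j_{i+1}-j_i$, defines $A_n(p,h)$ for such kernels too. The function $h_\infty=\varepsilon_0\cdots\varepsilon_kh$ is an ordinary tame kernel.

\begin{lemma}\label{l6}
For a gap kernel $h$, the sum $A_n(p,h)$ equals $A_n(p,h_\infty)$ up to lower terms.
\end{lemma}

\begin{proof}
We use induction on $k$. Write $h-h_\infty=\sum_{i=0}^kh^{(i)}$, where
\[
h^{(i)}=\varepsilon_0\cdots\varepsilon_{i-1}(1-\varepsilon_i)h.
\]
The gap kernel $h^{(i)}$ vanishes when $\ell_i>M(y_i)+M(y_{i+1})$. If $k=0$, then $A_n(p,h^{(0)})$ vanishes unless $N\le M(Y_0)+M(Y_N)$, so it is negligible.

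Let $k\ge1$. Apply Lemma~\ref{l5} with
\[
C_s=\bigl\{s\le M(Y_0)+\max(M(Y_{-s}),M(Y_s))\bigr\}.
\]
A nonzero summand of $A_n(p,h^{(i)})$ has $\ell_i\le\min(R_{j_i},R_{j_{i+1}})$.

If $i<k$, eliminate the inner index $j_{i+1}=j_i+s$. Expand $p=\sum_as^ap_a$, where the $p_a$ are polynomials in the remaining indices and $\deg p_a\le\deg p$. Let $\ell'=j_{i+2}-j_i$ be the new gap, and let $(z_{-R},\ldots,z_R)$ be the word at $j_i$. Then $A_n(p,h^{(i)})=\sum_aA_n(p_a,g_a)$, where
\[
g_a=\sum_{s=1}^Rs^a\,\one\{s<\ell'\}\,h^{(i)}(\ldots,s,\ell'-s,\ldots;\ \ldots,z_0,z_s,y_{i+2},\ldots).
\]
This is a gap kernel of order $k-1$ over $\tilde Y$, with envelope
\[
\tilde M=2(R+1)^{a+1}\max_{|s|\le R}M(z_s)^2.
\]
Indeed, if $\ell'$ exceeds the sum of the values of $\tilde M$ at its two ends, then $\ell'-s>M(z_s)+M(y_{i+2})$ for all $1\le s\le R$. The conditions on the other gaps are inherited.

If $i=k$, eliminate $j_k=N-s$ in the same way, using the word at $N$. Finally apply the induction hypothesis to the finitely many new gap kernels one after another, passing to a further extension each time.
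\end{proof}

\begin{lemma}\label{l7}
If a tame kernel $h$ of order $k$ vanishes $\mu^{k+2}$-a.e., then $A_n(p,h)$ consists of lower terms.
\end{lemma}

\begin{proof}
For a finite set $I\subset\mathbb Z$, the Lebesgue decomposition gives a $\mu^{|I|}$-null set $\Sigma_I$ outside which the law of $Y_I=(Y_t)_{t\in I}$ is absolutely continuous with respect to $\mu^{|I|}$. Choose the same set for all translates of $I$, and the empty set if $|I|=1$. Call $I$ {\it singular} if $Y_I\in\Sigma_I$. Call it {\it minimal} if it is singular and no proper segment of it, that is, no proper subset of consecutive elements, is singular.

Split $I$ at its largest gap $\ell$ into $I'$ and $I''$. When this gap is cut, the law of $Y_I$ restricted to $\Sigma_{I'}^c\times\Sigma_{I''}^c$ is absolutely continuous, and so gives no mass to $\Sigma_I$. Hence
\[
\PP\{I\text{ is minimal}\}\le\beta(\ell).
\]
Let $C_s$ be the event that some $I$ with $\min I=0$, $\max I=s$ and $|I|\le k+2$ is minimal. Then $\PP(C_s)\le s^k\beta(\lceil s/(k+1)\rceil)$, so Lemma~\ref{l5} applies.

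Almost surely, every set $I=\{j_0,\ldots,j_{k+1}\}$ with $h(Y_I)\ne0$ is singular. It then contains a minimal segment, which has at least two elements. If this segment starts at $j_i$, then $i\le k$ and $\ell_i\le R_{j_i}$. So we may replace $h$ by
\[
h\cdot\one\{\ell_i\le R_{j_i}\text{ for some }i\le k\}.
\]
This is a gap kernel over $\tilde Y$ that vanishes when all gaps are infinite. Lemma~\ref{l6} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{l4}$]
Pass to the extension $\tilde Y_t=(G_{t-1},Y_t,G_t)$; the measure $\Pi_t$ is a function of $\tilde Y_t$. Let $h^\circ$ be the kernel over $\tilde Y$ obtained by integrating the inner variables of $h$ against $\Pi_{j_1},\ldots,\Pi_{j_k}$. By Lemma~\ref{l2}(ii) it is tame, as are all the kernels below.

By \eqref{iso}, $\hat h=0$ a.e. In the definition of $\hat h$, replace $\Theta_0(\omega_i)$ by $\Pi_0(\omega_i)$ for one $i$ at a time. At the $i$-th step fix $y_0$, $y_{k+1}$ and the other $\omega$'s. Integration in the other inner variables leaves a function $u(y_i)$ with $|u|\le CM$. For almost every choice of the fixed values, $\Theta_0u=0$ a.s., and hence $\Pi_0u=0$ a.s.\ by Lemma~\ref{l2}(iv). By Fubini's theorem the integral still vanishes a.e.\ after the step. After $k$ steps we find that $h^\circ$ vanishes a.e.\ for the product of the marginal laws of $\tilde Y$. By Lemma~\ref{l7}, $A_n(p,h^\circ)$ consists of lower terms.

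Next, $h-h^\circ$ is the sum over $1\le i\le k$ of the integrals of $h$ against
\[
\Pi_{j_1}\otimes\cdots\otimes\Pi_{j_{i-1}}\otimes(\gamma_{j_i-1}-\gamma_{j_i})\otimes\delta_{Y_{j_{i+1}}}\otimes\cdots\otimes\delta_{Y_{j_k}}.
\]
Here we used $\delta_{Y_j}-\Pi_j=\mu+\gamma_{j-1}-\gamma_j$ and the canonicity of $h$. In the $i$-th summand, sum by parts in $j=j_i$ between $a=j_{i-1}$ and $b=j_{i+1}$:
\[
\sum_{a<j<b}p(j)(\gamma_{j-1}-\gamma_j)=p(a+1)\gamma_a-p(b)\gamma_{b-1}+\sum_{a<j<b}\bigl(p(j+1)-p(j)\bigr)\gamma_j.
\]
This holds for all $a<b$, including $b=a+1$. Now $\gamma_a$ is a function of $\tilde Y_a$, and $\gamma_{b-1}$ is a function of $\tilde Y_b$. So the first two expressions on the right give terms of order $k-1$ with polynomials of degree at most $\deg p$. The last one gives a term of order $k$ with a polynomial of smaller degree. That term is canonical, because $h$ is canonical and $\gamma_0$, $\Pi_0$ have mean zero.
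\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thNF}$]
By Lemma~\ref{l1}(i) we may assume that all terms are canonical and their polynomials are monic monomials. There are finitely many pairs $(k,p)$ with $k+\deg p\le r$. List them by decreasing $k$ and, for equal $k$, by decreasing degree.

Go through the list. At each pair, add the kernels of all terms with this pair to obtain one kernel $h$. If $\langle h,h\rangle>0$, keep the term. Otherwise apply Lemma~\ref{l4}, and then Lemma~\ref{l1}(i) to the lower terms. Apart from a negligible sequence, this produces only pairs that come later in the list. Passing to an extension does not affect the terms already kept.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th1}$]
The statistic $U_n$ is a term of size $r$, so the assertion about its moments is Lemma~\ref{l1}(ii). Let $Q$ be the polynomial for which $\E U_n-Q(n)$ is rapid. Since $\E U_n=O(n^r)$, we have $\deg Q\le r$. Apply Theorem~\ref{thNF} to $U_n-Q(n)$. If the resulting sum is empty, we are in case (a).

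Otherwise let $d$ be the largest weight in the sum. For a monomial $p$,
\[
A_n(p,h)=N^{(k+2\deg p)/2}B_n(p(\cdot,1),h).
\]
By Lemma~\ref{l3}, $N^{-d/2}(U_n-Q(n))$ converges in distribution and with all moments to $Z'=\sum Z(p(\cdot,1),h)$, where the sum is over the terms of weight $d$. In particular $\E Z'=0$.

Let $k$ be the largest order among these terms. The component of $Z'$ of order $k$ is
\[
J_k\Bigl(\sum p(\cdot,1)\,\hat h(\eta,\eta')\Bigr),
\]
where the sum is over the terms of weight $d$ and order $k$. Their monomials are distinct and have the same degree, so the functions $p(\cdot,1)$ are linearly independent on $\Delta_k$. By \eqref{iso}, none of the $\hat h$ vanishes a.e. Hence $v=\E Z'^2>0$ and $\D U_n\sim vn^d$. Since $\D U_n$ is a polynomial up to a rapid sequence, the relative error is $O(1/n)$. Thus $U_n^*$ converges to $Z=Z'/\sqrt v$.

A term of weight $d$ and order $k$ has $\deg p=(d-k)/2$ and $d+k=2(k+\deg p)\le2r$. Each pair in $\pi$ lowers the order by two and raises the degree by at most one. This gives the form \eqref{limit}.

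It remains to bound $d$. Apply Lemma~\ref{l1}(i) directly to $U_n$. The kernels obtained do not depend on the end variables, so the terms of order $0$ are nonrandom. A term of order $k\ge1$ has weight at most $2r-k$. By Lemma~\ref{l3}, $\D U_n=O(n^{2r-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th2}$]
A finite sum $S$ of multiple Wiener integrals whose highest nonzero order is $k\ge1$ satisfies $\PP\{|S|>x\}\ge\exp(-Cx^{2/k})$ for some $C$ and all large $x$ \cite[Theorem~6.12]{GHS}. Suppose that some $\psi_k(\eta,\eta')$ with $k\ge2$ is nonzero with positive probability. Conditioning on $\eta,\eta'$ gives $\E\exp(\epsilon Z^2)=\infty$ for every $\epsilon>0$, so $Z$ is not normal.

Suppose that all these $\psi_k$ vanish. For even $d$ we have $Z=\psi_0(\eta,\eta')$. For odd $d$ the variable $Z$ is conditionally centered normal with variance $\sigma^2=\|\psi_1(\eta,\eta')\|^2$. Since $\E Z^4=3\E\sigma^4$, it is normal if and only if $\sigma$ is nonrandom.

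If $d=2r-1$, use the decomposition from the last paragraph of the preceding proof. Its random terms of weight $d$ have order $1$ and do not depend on the end variables. By Lemma~\ref{l3} the limit is normal.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th3}$]
By absolute continuity, the projections $f_1,\ldots,f_{c-1}$ vanish a.s.\ on the observations. Hoeffding's decomposition therefore reads
\[
U_n=\binom nr\int f\,d\mu^r+\sum_{k=c}^r\binom{n-k}{r-k}\sum_{1\le j_1<\ldots<j_k\le n}f_k(X_{j_1},\ldots,X_{j_k})\quad\text{a.s.}
\]
The $k$-th summand is a canonical term of weight $2r-k$ that does not depend on the end variables. By Lemma~\ref{l3} it suffices to show that $\hat f_c$ does not vanish a.e.

By assumption and Lemma~\ref{l2}(iii), a bounded $u$ with $\Theta_0u=0$ a.s.\ satisfies $(\delta_{X_0}-\mu)u=0$ a.s. Repeat the replacement argument from the proof of Lemma~\ref{l4}, with $\delta_{X_0}-\mu$ in place of $\Pi_0$. It shows that $\hat f_c=0$ a.e.\ would imply $f_c=0$ $\mu^c$-a.e., contrary to the definition of the rank.
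\end{proof}

\section{Proofs of Theorems~\ref{th4} and~\ref{th5}}

\begin{proof}[Proof of Theorem~$\ref{th4}$]
Let $a_t,\xi_t,b_t$ be as in the Introduction. Independently of them, let $(\zeta_t)$ be the stationary Metropolis chain for the standard normal law, with proposed steps uniform on $[-1,1]$. This chain is aperiodic and irreducible, compact sets are small, and
\[
e^{-|x|}\,\E\bigl(e^{|\zeta_1|}\,\big|\,\zeta_0=x\bigr)\to1-\frac1{2e},\qquad |x|\to\infty.
\]
By the drift criterion \cite[Theorem~15.0.1]{MT}, its absolute regularity coefficients decrease exponentially. The same is then true of
\[
X_t=(\xi_{t-1},\ \xi_t,\ a_t,\ \zeta_t-\zeta_{t-1}),
\]
and all four coordinates are bounded.

Say that $x_1,\ldots,x_s$ are {\it linked} if, for each $i<s$, the second coordinate of $x_i$ equals the first coordinate of $x_{i+1}$. Almost surely, $X_{j_1},\ldots,X_{j_s}$ are linked exactly when $j_{i+1}=j_i+1$ for all $i<s$.

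Fix $0\le m\le r-1$ and put $s=r-m$. Given a bounded function $g$ of $s$ variables, let $f$ be the sum of $g$ over all ordered choices of $s$ of the $r$ arguments. This kernel is bounded and symmetric. For $g=u(x_1)\one\{x_1,\ldots,x_s\text{ are linked}\}$ we obtain
\[
U_n=\binom{n-s}{m}\sum_{t=1}^{n-s+1}u(X_t).
\]
The choice $u(X_t)=a_t$ gives $d=2m+1$ and a normal limit. The choice $u(X_t)=\zeta_t-\zeta_{t-1}$ gives $d=2m$ and a normal limit. The choice $u(X_t)=b_t$ gives $d=2m$ and a bounded limit.

It remains to find a nonnormal limit for $d=2m+1\le2r-3$. Here $s\ge2$. Writing $a(X_t)=a_t$ and $b(X_t)=b_t$, take $g=a(x_1)b(x_s)\one\{x_1,\ldots,x_{s-1}\text{ are linked}\}$. Then
\[
U_n=\binom{n-s}{m}\sum_{t=1}^{n-s+2}a_t(\xi_n-\xi_0-\xi_{t+s-2}+\xi_{t-1}).
\]
Condition on $(\xi_t)$ and apply the central limit theorem. The sum divided by $\sqrt n$ converges to a centered normal mixture with variance $(\eta'-\eta)^2+1/6$, where $\eta,\eta'$ are independent and uniform on $(0,1)$. This variance is random, so the limit is not normal.
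\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th5}$]
Choose $a\ge2$ and integers $n_1<n_2<\ldots$ such that $n_i\ge2^{i+1}$ and $w(n_i)\ge n_i^{-a}$. Let $L_s$, $s\in\mathbb Z$, be independent, equal to $n_i$ with probability $n_i^{-a-2}$ and to $0$ otherwise. Put $X_t=1$ if $s\le t<s+L_s$ for some $s$, and $X_t=0$ otherwise. Then $\theta=\E X_0\le\sum_in_i^{-a-1}<1$.

The variables $(X_s)_{s\le0}$ are functions of $(L_s)_{s\le0}$. The variables $(X_s)_{s\ge t}$ agree with functions of $(L_s)_{s\ge1}$ unless $s+L_s>t$ for some $s\le0$. Hence
\[
\beta(t)\le2\sum_{i:\,n_i>t}n_i^{-a-1}\le\min\bigl(w(t),t^{-a}\bigr).
\]

Take $r>a+2$ and $f=\prod_{i=1}^r(x_i-\theta)$ on $\{0,1\}^r$. By Newton's identities, $U_n$ is a fixed linear combination of products of the sums $\sum_{t=1}^n(X_t-\theta)^m$, with exponents $m$ adding up to $r$. For $m=1$ this sum has variance $O(n)$, because $\beta(t)$ is summable. For $m\ge2$ its modulus is at most $n$. Thus $n^{-r/2}U_n$ is bounded in probability.

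On the other hand, for $n=n_i$ the event $\{L_1=n\}$ has probability $n^{-a-2}$, and on it $U_n=\binom nr(1-\theta)^r$. Comparing $U_n$ with an independent copy, we see that $\D U_n$ is at least a constant multiple of $n^{2r-a-2}$ for large $i$. Since $2r-a-2>r$, the ratio $U_n/\sqrt{\D U_n}$ tends to zero in probability along $(n_i)$. The variable $U_n^*$ differs from this ratio by a constant, has mean zero and is uniformly integrable. So it also tends to zero in probability.
\end{proof}

\section{Proof of Theorem~\ref{thV} and Remarks on Nonhomogeneous Kernels}

Group the summands of $V_n$ according to the set of distinct indices:
\[
V_n=\sum_{k=1}^r\ \sum_{1\le j_1<\ldots<j_k\le n}\ \sum_{\sigma}f(X_{j_{\sigma(1)}},\ldots,X_{j_{\sigma(r)}}),
\]
where $\sigma$ runs over the maps of $\{1,\ldots,r\}$ onto $\{1,\ldots,k\}$. Thus $V_n$ is a finite sum of terms of size at most $r$ whose kernels do not depend on the end variables. The proofs of Theorems~\ref{th1} and~\ref{th2} use no other property of $U_n$. This proves Theorem~\ref{thV}.

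For the same reason, both theorems hold for the nonhomogeneous kernels $f_{n;j_1,\ldots,j_r}$ of \cite{MM} that are polynomials of degree $m$ in $n,j_1,\ldots,j_r$ with tame coefficients. One only has to replace $r$ by $r+m$ in the conclusions. Some restriction on the dependence on $n$ is necessary: by Theorem~\ref{th4}, alternating between two kernels with the same exponent $d\le2r-2$ can already destroy convergence.

\end{document}
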